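\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dir}[1]{\norm{#1}_{\mathrm{Dir}}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Temporal Difference Learning Along a Reversible Trajectory is Stable
up to Learning Rates of Order $(1-\gamma)^{1/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a reversible policy, the expected update of temporal difference
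learning (TD) is a gradient step on a Dirichlet-type norm of the error, and
this remains true at decay factor $\gamma=1$ (Ollivier, 2018). An agent,
however, applies its updates one by one, in the order in which it visits
the states. We ask how large a constant learning rate reversibility allows
in that case.

We answer this up to constant factors, for linear TD with worst-case
features of norm at most $1$. TD is stable on \emph{every} reversible
chain, however slowly it mixes, up to a learning rate of order
$(1-\gamma)^{1/3}$. Beyond this it can diverge almost surely, with two
features, on the simple random walk on a path. We also find the sharp
dependence on the spectral gap.

On any \emph{fixed} chain with at least three states, the critical learning
rate has order $(1-\gamma)^{1/4}$ if the chain is reversible, and
$(1-\gamma)^{1/2}$ if it is not. So the exponent characterizes
reversibility. At $\gamma=1$, no constant learning rate is safe on any such
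chain, even when the expected update is an exact gradient.
\end{abstract}

Ollivier \cite{Oll18} showed that, for a reversible policy, the TD update
averaged over the stationary distribution is a gradient step on the mixed
norm
\begin{equation}\label{eq:mixed}
\gamma\dir{V_\theta-V}^2+(1-\gamma)\norm{V_\theta-V}_\mu^2
\end{equation}
of the error on the value function. The Dirichlet term survives at
$\gamma=1$, and he concluded that TD on reversible policies stays stable in
this limit. The passage from the averaged update to an actual trajectory is
left there to the use of small learning rates.

How small must they be? If transitions are drawn independently, linear TD
with features of norm at most $1$ is stable for all learning rates
$\alpha<1$ and all $\gamma<1$ (Section~\ref{sec:notation}; see
\cite{LS18,KB26} for error bounds with universal learning rates). Least
squares regression by stochastic gradient is non-expansive for $\alpha<2$,
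in whatever order the data arrive. Since reversible TD is a gradient
descent, one could expect a universal learning rate along trajectories as
well.

We show that there is none, but that reversibility still brings a
polynomial gain. The largest learning rate that is safe for all features of
norm at most $1$ has the following order (Theorems~\ref{thm:fixed}
and~\ref{thm:uniform}).
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll}
\hline
one given reversible chain & $(1-\gamma)^{1/4}$\\
all reversible chains with spectral gap $\geq\beta$ &
$\max\{(1-\gamma)^{1/3},(\beta(1-\gamma))^{1/4}\}$\\
all reversible chains & $(1-\gamma)^{1/3}$\\
one given non-reversible chain & $(1-\gamma)^{1/2}$\\
\hline
\end{tabular}
\end{center}
In the first and last lines, the chain has at least three states and the
constants depend on it. In the other two the constants are universal, with
$\beta$ below a universal constant. Below these values TD is exponentially
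stable in mean square. Above them it can diverge exponentially fast with
probability one.

The closest earlier work is that of Hu and Syed \cite{HS19}. They show that
TD along a trajectory is stable exactly when a certain operator on second
moments has spectral radius less than $1$. They ask how to choose $\alpha$
to ensure this, and show by perturbation that small enough $\alpha$ will
do. The explicit conditions in \cite{SY19,DMN21,Mit24} require $\alpha$ to
be small in terms of the mixing of the chain and the conditioning of the
features. A learning rate of order $1-\gamma$ that depends on neither is
used in \cite{STNM24}, with samples that are independent or have been
thinned. The learning rates in \cite{LO25} depend on neither as well, but
they decrease to $0$, and the guarantee requires a time horizon that
depends on mixing. Our condition $\alpha\leq c\,(1-\gamma)^{1/3}$ concerns
unmodified TD, and involves no mixing time, conditioning or dimension.

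The gradient interpretation of \cite{Oll18} has been extended to nearly
reversible chains \cite{BB20} and, as a ``gradient splitting'', to all
chains \cite{LO21}. Reversibility has also been used for off-policy TD
\cite{OGB25}. These works rely on properties of the expected update. The
effect studied here cannot be seen on the expected update: it comes from
the order in which the updates are composed.

\section{Notation and Background on Stability}\label{sec:notation}

\paragraph{Markov chains.}
A policy in a finite environment defines a transition matrix $P$ on states.
We assume that there are at least two states and that $P$ is irreducible,
with stationary distribution $\mu$. Throughout, $(s,s')$ is a stationary
transition: $s\sim\mu$ and $s'\sim P(s,\cdot)$. For a function $f$ on
states we abbreviate
\[
f=f(s),\qquad f'=f(s'),\qquad \Delta f=f'-f .
\]
We set $\norm{f}_\mu^2=\E f^2$ and
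$\dir{f}^2=\frac12\E(\Delta f)^2=-\E[f\Delta f]$. The \emph{spectral gap}
$\beta\in(0,2]$ is the best constant in the Poincar\'e inequality
$\beta\norm{f-\E f}_\mu^2\leq\dir{f}^2$.

The chain, or the policy, is \emph{reversible} if $(s,s')$ and $(s',s)$
have the same law. Then every antisymmetric function of $(s,s')$ has mean
zero. In particular
\begin{equation}\label{eq:ibp}
\E[f'\Delta g]=-\E[f\Delta g]=\tfrac12\E[\Delta f\,\Delta g].
\end{equation}

\paragraph{Linear TD.}
Let $V_\theta(s)=\theta\cdot\phi(s)$ with features $\phi(s)\in\R^d$. Along
a trajectory $(s_t)$ with rewards $(r_t)$, TD with decay factor
$\gamma\in[0,1]$ and learning rate $\alpha>0$ reads
\[
\theta_{t+1}=M(s_t,s_{t+1})\,\theta_t+\alpha\, r_{t+1}\phi(s_t),
\qquad
M=\Id+\alpha\,\phi\, a^\top,\quad a=\gamma\phi'-\phi .
\]
We assume that the features span $\R^d$, since the component of $\theta$
orthogonal to them never moves. They are \emph{normalized} if
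$|\phi(s)|\leq1$ for all $s$. Multiplying the features by $b$ and dividing
$\alpha$ by $b^2$ leaves $M$ unchanged.

\paragraph{The mixed norm on one transition.}
Let
\[
H=\tfrac12(\phi\phi^\top+\phi'\phi'^\top)
-\tfrac\gamma2(\phi\phi'^\top+\phi'\phi^\top).
\]
For $y\in\R^d$, with $u=\phi\cdot y$ and $u'=\phi'\cdot y$, we have
\[
2\,y^\top Hy=(\gamma u'-u)^2+(1-\gamma^2)u'^2
=\gamma(u'-u)^2+(1-\gamma)(u^2+u'^2).
\]
So $\theta^\top(\E H)\theta$ is the mixed norm \eqref{eq:mixed} of
$V_\theta$. For normalized features, these identities give, in the order of
symmetric matrices,
\begin{equation}\label{eq:H}
\begin{gathered}
0\preceq H\preceq2\Id,\qquad aa^\top\preceq2H,\qquad
\Delta\phi\,\Delta\phi^\top\preceq4H,\\
(1-\gamma)(\phi\phi^\top+\phi'\phi'^\top)\preceq2H .
\end{gathered}
\end{equation}
Let $\omega\leq2$ be the smallest eigenvalue of $\E H$. It is positive when
$\gamma<1$. Expanding the square gives
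$\E[M^\top M]\preceq\Id-2\alpha(1-\alpha)\E H$, which is why every
$\alpha<1$ is safe for independent transitions.

\paragraph{Stability and explosion.}
For a field $X$ of symmetric $d\times d$ matrices, one for each state, put
\[
(\cL X)(s')=\E\bigl[M X(s)M^\top\bigm| s'\bigr].
\]
Let $\rho$ be the spectral radius of $\cL$. If
$\Pi_t=M(s_{t-1},s_t)\cdots M(s_0,s_1)$ along a stationary trajectory, the
Markov property gives $\E[\Pi_t\Pi_t^\top\mid s_t]=(\cL^t\Id)(s_t)$. As in
\cite{HS19}, we say that TD is \emph{stable} if $\rho<1$. The initial
parameter is then forgotten exponentially fast in mean square, and
$\E|\theta_t|^2$ stays bounded for bounded rewards.

A linear map that preserves a closed, convex, pointed cone with nonempty
interior has an eigenvector in this cone for its spectral radius
\cite[Ch.~1, Thm.~3.2]{BP94}. Hence there is a nonzero field $X$ with
\begin{equation}\label{eq:eigen}
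\cL X=\rho X,\qquad X(s)\succeq0\quad\text{for all }s .
\end{equation}

We say that TD \emph{explodes} if, with all rewards equal to $0$, there is
a $\theta_0$ for which $\liminf_t\frac1t\ln|\theta_t|>0$ almost surely. The
true value function is then $0$. At $\gamma=1$, zero rewards are already
centered, so this is the centered TD of \cite{Oll18}.

\section{Stability of TD for Reversible Policies}\label{sec:stable}

We claim that a reversible trajectory can amplify the parameter at a rate
of at most order $\alpha^4$, and less if the chain mixes fast. The damping
$\alpha(1-\gamma)$ due to the decay factor only has to beat this rate.

\begin{thm}\label{thm:stable}
There are universal constants $c,C>0$ with the following property. Consider
a reversible chain with spectral gap $\beta$, normalized features,
$\gamma\in[0,1]$ and $0<\alpha\leq c$. Then
\[
\rho\leq1+\frac{C\alpha^5}{\max(\alpha,\beta)} .
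\]
If moreover $\alpha^4\leq c\,(1-\gamma)\max(\alpha,\beta)$, then TD is
stable, and
\[
\rho\leq1-\tfrac1{48}\,\omega\min(\alpha,\beta).
\]
\end{thm}

For $\alpha\leq\beta$, the last bound is the rate of exact gradient descent
on the mixed norm, up to a constant factor.

The proof measures $\theta$ in a metric that depends on the current state.
In this metric a TD step is a contraction, up to a defect $B$ of order
$\alpha^2$ that changes sign when the transition is reversed. Reversibility
gives $\E B=0$, but this is not enough, since $\theta_t$ is correlated with
$s_t$. The damage done by this correlation is linear in the variation of
the field $X$ between neighboring states. The randomness of the chain
dissipates the square of that same variation. Balancing the two leaves
$(\alpha^2)^2$.

Telescoping potentials for TD along a sequence of states go back to
\cite{SW96}. The principle that antisymmetric functionals of a reversible
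process can be controlled without mixing is that of \cite{LZ88}.

\begin{lem}\label{lem:step}
Let the features be normalized and $\alpha\leq1/4$. Put
\[
G=\Id-\alpha\,\phi\phi^\top,\qquad
B=\alpha^2\gamma\,(\phi\cdot\phi')\,(\phi\phi^\top-\phi'\phi'^\top).
\]
Then for every pair of states, $M^\top G'M\preceq G-\alpha H+B$.
\end{lem}

\begin{proof}
Fix $y\in\R^d$ and let $u=\phi\cdot y$, $u'=\phi'\cdot y$,
$\delta=\gamma u'-u$, $k=\phi\cdot\phi'$ and $\ell=y^\top Hy$. Since
$My=y+\alpha\delta\phi$,
\begin{align*}
y^\top(M^\top G'M-G)y
&=2\alpha\delta u+\alpha^2\delta^2|\phi|^2
-\alpha(u'+\alpha k\delta)^2+\alpha u^2\\
&\leq-2\alpha\ell+\alpha^2\delta^2-2\alpha^2k\,\delta u' .
\end{align*}
Write $2\delta u'=\gamma(u'^2-u^2)+e$, where
$e=\gamma u^2+\gamma u'^2-2uu'$. We have $|e|\leq2\ell$, because
$2\ell-e=(1-\gamma)(u+u')^2$ and $2\ell+e=(1+\gamma)(u-u')^2$. Also
$\delta^2\leq2\ell$ and $|k|\leq1$. So the right-hand side is at most
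$(-2\alpha+4\alpha^2)\ell+y^\top By$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
In this proof $C$ denotes universal constants, and $\alpha\leq1/29$. We may
assume $\rho\geq1-\beta/2$, as both claims hold otherwise.

For a matrix $Z$, write $|Z|$ for the Frobenius norm, and
$\norm{Z}^2=\E|Z|^2$ if $Z$ is random. For symmetric $Z$ let
$|Z|_s^2=\tr(G(s)ZG(s)Z)$. This is a Euclidean norm, with
$(1-\alpha)|Z|\leq|Z|_s\leq|Z|$.

Take $X$ as in \eqref{eq:eigen}, and put $Y=MXM^\top$, so that
$\E[Y\mid s']=\rho X'$. Define $D,L,W\geq0$ by
\[
D=\norm{X'-X},\qquad L^2=\E\tr(XHX),\qquad
W^2=\E\bigl(|X\phi|^2+|X\phi'|^2\bigr).
\]
Since $|Y-X|\leq(2\alpha+2\alpha^2)|Xa|$, the bounds \eqref{eq:H} give
\begin{equation}\label{eq:basic}
\norm{Y-X}\leq5\alpha L,\qquad \E|X\Delta\phi|^2\leq4L^2,\qquad
(1-\gamma)W^2\leq2L^2 .
\end{equation}

Expanding $\E|X'-Y|_{s'}^2$ and using stationarity, we get
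\begin{equation}\label{eq:energy}
2(1-\rho)\,\E|X|_s^2
=\E|X'-Y|_{s'}^2+\E\bigl(|X|_s^2-|Y|_{s'}^2\bigr).
\end{equation}
As $|X'-Y|^2\geq\frac12|X'-X|^2-|Y-X|^2$, the first term on the right is at
least $D^2/4-25\alpha^2L^2$.

For the second term, note that $|Y|_{s'}^2=\tr(ZXZX)$ with
$Z=M^\top G'M$. The map $Z\mapsto\tr(ZXZX)$ is nondecreasing on positive
semidefinite matrices. So Lemma~\ref{lem:step} gives, with $S=\alpha H-B$,
\begin{align*}
|X|_s^2-|Y|_{s'}^2&\geq2\tr(SXGX)-\tr(SXSX)\\
&=\alpha\tr\bigl(HX(2G-\alpha H)X\bigr)-2\tr(BX^2)+\tr(BXQX),
\end{align*}
where $Q=2\alpha\phi\phi^\top+2\alpha H-B$ has operator norm at most
$C\alpha$. We bound these three terms in expectation. The first is at least
$(2\alpha-4\alpha^2)L^2$. For the third, use
\[
\phi'\phi'^\top-\phi\phi^\top
=\tfrac12\bigl(\Delta\phi\,(\phi+\phi')^\top
+(\phi+\phi')\,\Delta\phi^\top\bigr).
\]
This gives $|\tr(BXQX)|\leq C\alpha^3|X\Delta\phi|\,|X(\phi+\phi')|$, whose
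expectation is at most $C\alpha^3LW$.

The middle term is the only place where reversibility is used. Exchanging
$s$ and $s'$ turns $B$ into $-B$, and $\tr(BX'X)=\tr(BXX')$ because all
three matrices are symmetric. So $\tr(BXX')$ is antisymmetric and has mean
zero. Therefore
\[
\bigl|\E\tr(BX^2)\bigr|=\bigl|\E\tr\bigl(BX(X-X')\bigr)\bigr|
\leq\norm{BX}\,D\leq\sqrt2\,\alpha^2WD .
\]
Inserting these bounds in \eqref{eq:energy} gives
\begin{equation}\label{eq:energy2}
2(1-\rho)\,\E|X|_s^2\geq\tfrac14D^2+\alpha L^2-C\alpha^2W(D+\alpha L).
\end{equation}

The spectral gap provides a separate bound on $D$. Let $\bar X=\E X$ and
$\tilde X=X-\bar X$. The Poincar\'e inequality, applied to each entry,
gives $\beta\norm{\tilde X}^2\leq D^2/2$. Hence
\[
\tfrac14D^2\leq(\rho-1)\norm{\tilde X}^2+\tfrac12D^2
=\E\tr\bigl(\tilde X'(Y-X)\bigr)
\leq\frac{5\alpha LD}{\sqrt{2\beta}},
\]
so that $D+\alpha L\leq C\alpha L/\sqrt\beta$.

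If $\beta\leq\alpha$, we apply Young's inequality to the last term of
\eqref{eq:energy2} directly. If $\beta>\alpha$, we first bound this term by
$C\alpha^3WL/\sqrt\beta$. In both cases we obtain
\begin{equation}\label{eq:energy3}
2(1-\rho)\,\E|X|_s^2\geq\tfrac18D^2+\tfrac12\alpha L^2
-\frac{C\alpha^5}{\max(\alpha,\beta)}\,W^2 .
\end{equation}
Since $W^2\leq2\norm{X}^2$, the first claim follows.

Now assume $\alpha^4\leq c(1-\gamma)\max(\alpha,\beta)$. For $c$ small,
\eqref{eq:basic} shows that the last term of \eqref{eq:energy3} is at most
$\alpha L^2/4$ in size. Thus
\[
2(1-\rho)\,\E|X|_s^2\geq\tfrac14\min(\alpha,\beta)
\bigl(\norm{\tilde X}^2+L^2\bigr).
\]
Finally,
$\omega|\bar X|^2\leq\E\tr(\bar XH\bar X)\leq2L^2+4\norm{\tilde X}^2$. So
$\omega\norm{X}^2\leq6(\norm{\tilde X}^2+L^2)$, which gives the second
claim.
\end{proof}

Without reversibility, the defect $B$ can still be absorbed transition by
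transition, at the cost of a smaller learning rate. We record this for
comparison.

\begin{prop}\label{prop:any}
On any irreducible chain, TD with normalized features is stable if
$0<\alpha\leq\frac18\sqrt{1-\gamma}$.
\end{prop}

\begin{proof}
With the notation of Lemma~\ref{lem:step}, the bounds \eqref{eq:H} give
\[
y^\top By\leq\alpha^2|u'-u|\,|u'+u|\leq4\alpha^2\ell/\sqrt{1-\gamma}
\leq\alpha\ell/2 .
\]
So $M^\top G'M\preceq G-\alpha H/2$. For $X$ as in \eqref{eq:eigen} this
gives $(1-\rho)\,\E\tr(GX)\geq\frac\alpha2\E\tr(HX)$. If $\rho\geq1$, then
$\rho=1$ and $\tr(HX)=0$ on every possible transition. By \eqref{eq:H},
$Xa=X\phi=0$ there. Then $MXM^\top=X$, so $X$ is harmonic for the
time-reversed chain, hence constant. As the features span $\R^d$, we get
$X=0$, a contradiction.
\end{proof}

\section{Explosion of TD and the Critical Learning Rates}
\label{sec:explode}

Is the amplification allowed by Theorem~\ref{thm:stable} real? A small
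example shows that it does occur.

\paragraph{Three states.}
Take $\gamma=1$ and the simple random walk on the path $\{-1,0,1\}$, with
\[
\phi(-1)=(1+\eps,0),\qquad\phi(0)=(1,1),\qquad\phi(1)=(1+\eps,2).
\]
Let $d_\pm=\phi(\pm1)-\phi(0)$. The round trip $0\to\pm1\to0$ multiplies
$\theta$ by $\Id-\alpha\,e_\pm d_\pm^\top$, where
$e_\pm=d_\pm+\alpha\,(d_\pm\cdot\phi(0))\,\phi(\pm1)$. We compute
\[
\det\bigl(e_+d_+^\top+e_-d_-^\top\bigr)=\det(e_+,e_-)\det(d_+,d_-)
=\bigl(2\alpha^2+O(\eps)\bigr)(-2\eps).
\]
For every $\alpha>0$, this is negative once $\eps>0$ is small enough. The
mean round trip then has an eigenvalue larger than $1$. Round trips are
independent, so $\E\theta_t$ diverges for a suitable $\theta_0$.

\medskip

The same phenomenon occurs on every chain with at least three states, and
with probability one. It shows that the stability conditions of
Section~\ref{sec:stable} are sharp up to constants.

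\begin{thm}\label{thm:fixed}
Let $P$ be irreducible, with at least three states. Put $p=1/4$ if $P$ is
reversible, and $p=1/2$ otherwise. There are constants $c_P,C_P>0$ such
that, for all $\gamma\in[0,1]$ and $\alpha>0$:
\begin{enumerate}
\item if $\alpha\leq c_P(1-\gamma)^p$, TD is stable for all normalized
features;
\item if $\alpha>C_P(1-\gamma)^p$, TD explodes for some normalized features
with $d\leq2$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:uniform}
Let
\[
A(\gamma,\beta)=\max\bigl\{(1-\gamma)^{1/3},\,(\beta(1-\gamma))^{1/4}\bigr\}.
\]
There are universal constants $c,C>0$ such that, for all $\gamma\in[0,1]$,
$\beta\in[0,c]$ and $\alpha>0$:
\begin{enumerate}
\item if $\alpha\leq c\,A(\gamma,\beta)$, TD is stable for all normalized
features, on every reversible chain with spectral gap at least $\beta$;
\item if $\alpha>C\,A(\gamma,\beta)$, TD explodes for some normalized
features with $d\leq2$, on the simple random walk on some path with
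spectral gap at least $\beta$.
\end{enumerate}
\end{thm}

The case $\beta=0$ is the statement in the title. In both theorems, the
first assertion follows from Section~\ref{sec:stable}.

For the second assertions we use two features, one of which is constant up
to a perturbation of size $\eps$. The Dirichlet norm pulls its weight
towards $0$ with a force that is quadratic in $\eps$. Correlations between
successive updates push it with a force that is linear in $\eps$. The next
proposition computes this force. Its proof uses two standard tools:
stationary measures on the projective line \cite{FK83}, and averaging by
the Poisson equation \cite{BMP90}.

\begin{prop}\label{prop:growth}
For every $K\geq2$ there are $c_K,C_K>0$ with the following property. Let
$P$ be irreducible, and let $\tau\geq1$ bound the expected time to hit some
fixed state from any other state. Let $x$ and $f$ be functions on states
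with
\[
2\leq x\leq K,\qquad|f|\leq K,\qquad\dir{x}^2\geq1/K,\qquad
\E[x\Delta f]=0,
\]
and with $|\Delta x|\geq1/K$ on every possible transition with $s'\neq s$.
Assume
\[
0<\eps\leq\alpha,\qquad\alpha\tau\leq c_K,\qquad1-\gamma\leq\eps^2 .
\]
Run TD with features $\phi=(1+\eps f,\,x)$, zero rewards and
$\theta_0=(1,0)$, and let $\lambda=\liminf_t\frac1t\ln|\theta_t|$. Then,
almost surely,
\begin{equation}\label{eq:g1}
\lambda\geq-\alpha^2\eps\,\E[xx'\Delta f]
-C_K\bigl(\alpha\eps^2+\alpha^2\eps\sqrt{\alpha\tau}\bigr).
\end{equation}
If $P$ is reversible, there is a function $h$ with
$\E[\Delta h\mid s]=\E[xx'\Delta x\mid s]$. For any such $h$, almost
surely,
\begin{equation}\label{eq:g2}
\lambda\geq\alpha^3\eps\,\E[xh'\Delta f]
-C_K\bigl(\alpha\eps^2+\alpha^3\eps\,\norm{h}_\infty\sqrt{\alpha\tau}\bigr).
\end{equation}
\end{prop}

\begin{proof}
All implied constants depend only on $K$. Put $g=1+\eps f$ and write
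$\theta=q\,(1,z)$. On a transition $s\to s'$ the TD error is $q\delta$,
where
\begin{equation}\label{eq:delta}
\delta=\eps\Delta f+z\Delta x-(1-\gamma)(g'+zx').
\end{equation}
The last term is $O(\eps^2)$ as long as $|z|\leq3/2$. The new values $q'$
and $z'=z+\Delta z$ are given by
\begin{equation}\label{eq:z}
q'=q\,(1+\alpha\delta g),\qquad
\Delta z=\frac{\alpha\delta\,(x-zg)}{1+\alpha\delta g}.
\end{equation}

\emph{The slope $z$ stays bounded.} Let
\[
w(s,z)=z-\alpha\bigl(\tfrac12zx^2-z^2x\bigr),\qquad
I_s=\bigl\{z\in[-\tfrac32,\tfrac32]:|w(s,z)|\leq1\bigr\}.
\]
For small $\alpha$, $I_s$ is an interval with endpoints $\pm1+O(\alpha)$.
Let $z\in I_s$. We show that $z'\in I_{s'}$. Since $\eps\leq\alpha$, we
have $\Delta z=\alpha z(x-z)\Delta x+O(\alpha^2)$. In particular
$|z'|\leq3/2$, and
\[
w(s',z')=\bigl(1-\tfrac\alpha2(\Delta x)^2\bigr)\,w(s,z)+O(\alpha^2).
\]
If $s'\neq s$, then $|\Delta x|\geq1/K$, and this gives $|w(s',z')|\leq1$.
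If $s'=s$, then $\delta=-(1-\gamma)(g+zx)$. As $x\geq2$, we have $x-zg>0$,
and $g+zx$ has the sign of $z$ when $|z|\geq3/4$. So $z$ moves by
$O(\alpha)$, and never outwards when $|z|\geq3/4$. Again $z'\in I_s$.

Thus $q_t>0$ at all times, and $(s_t,z_t)$ is a Feller Markov chain on a
compact set. Almost surely, every limit point of the empirical laws of
$(s_t,z_t,s_{t+1})$ is the law of a triple $(s,z,s')$ in which $(s,z)$ is
stationary for this chain, and $s'\sim P(s,\cdot)$ given $(s,z)$. (Apply
the law of large numbers for bounded martingale differences to a countable
dense set of continuous functions.) Since $|\theta_t|\geq q_t$, it suffices
to bound $\E\ln(1+\alpha\delta g)$ from below under every such law. We fix
one from now on.

\emph{Averaging.} Let $F(s,s')$ have mean zero. Let $\chi(s)$ be the
expected sum of $F$ along a trajectory from $s$, stopped on hitting the
fixed state. Then $|\chi|\leq\tau\norm{F}_\infty$. The equation
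$\chi-P\chi=\E[F\mid s]$ holds away from the fixed state, and also at that
state because both sides have mean zero. For any continuous $\Psi$,
stationarity now gives
\[
\E[\Psi(z)F]=\E[\Psi(z)(\chi-\chi')]=\E[(\Psi(z')-\Psi(z))\chi'],
\]
and therefore
\begin{equation}\label{eq:avg}
\bigl|\E[\Psi(z)F]\bigr|\leq\tau\norm{F}_\infty\,\E|\Psi(z')-\Psi(z)| .
\end{equation}

\emph{The slope is small compared with $\eps$.} Put $N^2=\E z^2+\eps^2$. By
\eqref{eq:delta} and \eqref{eq:z}, $\Delta z=O(\alpha(|z|+\eps))$, and
\[
\frac{z'^2-z^2}{2\alpha}
=z^2x\Delta x-z^3\Delta x+\eps z\,x\Delta f
+O\bigl(\alpha(z^2+\eps^2)\bigr).
\]
The left-hand side has mean zero. So do $x\Delta x+\dir{x}^2$, $\Delta x$
and $x\Delta f$. Apply \eqref{eq:avg} to these three functions, with
$\Psi(z)=z^2$, $z^3$ and $\eps z$ respectively. Each time
$\E|\Psi(z')-\Psi(z)|=O(\alpha N^2)$. We obtain
$\dir{x}^2\,\E z^2=O(\alpha\tau N^2)$. For $c_K$ small this gives
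\begin{equation}\label{eq:small}
\E z^2=O(\alpha\tau\eps^2),\qquad\E\delta^2=O(\eps^2).
\end{equation}

\emph{The growth rate.} By \eqref{eq:z} and \eqref{eq:small},
$\E|\Delta z-\alpha\delta x|=O(\alpha\eps^2)$. For any function $\psi$ on
states we have $\E[z'\psi']=\E[z\psi]$, hence
\begin{equation}\label{eq:parts}
\E[z\Delta\psi]=-\E[\psi'\Delta z]
=-\alpha\,\E[\delta x\psi']+O\bigl(\alpha\eps^2\norm{\psi}_\infty\bigr).
\end{equation}
Using $\E\Delta f=0$, then \eqref{eq:parts} with $\psi=x$, then
\eqref{eq:delta}, we find
\begin{align*}
\E\ln(1+\alpha\delta g)
&=\alpha\,\E\delta+O(\alpha\eps^2)
=\alpha\,\E[z\Delta x]+O(\alpha\eps^2)\\
&=-\alpha^2\eps\,\E[xx'\Delta f]-\alpha^2\,\E[z\,xx'\Delta x]
+O(\alpha\eps^2).
\end{align*}
Together with \eqref{eq:small}, this proves \eqref{eq:g1}.

Now let $P$ be reversible. The functions $xx'\Delta f$ and $xx'\Delta x$
are antisymmetric, so they have mean zero. Hence the first term above
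vanishes, and the Poisson equation defining $h$ has a solution.
Conditioning on $(s,z)$ and using \eqref{eq:parts} with $\psi=h$, we get
\[
\E[z\,xx'\Delta x]=\E[z\Delta h]
=-\alpha\eps\,\E[xh'\Delta f]
+O\bigl(\alpha\norm{h}_\infty(\E|z|+\eps^2)\bigr).
\]
Since $\E|z|+\eps^2=O(\eps\sqrt{\alpha\tau})$, this proves \eqref{eq:g2}.
\end{proof}

We will use one property of $h$. If $h_0$ is associated with $x_0$, and
$x=x_0+b$ for a constant $b$, then
$xx'\Delta x=x_0x_0'\Delta x_0+b\,\Delta(x_0^2)+b^2\Delta x_0$. So we may
take
\begin{equation}\label{eq:shift}
h=h_0+b\,x_0^2+b^2x_0 .
\end{equation}

\begin{proof}[Proof of Theorems~\ref{thm:fixed} and~\ref{thm:uniform}]
Only explosion remains to be proved. Let $A$ stand for $(1-\gamma)^p$ or
for $A(\gamma,\beta)$. Constants may depend on $P$ in the first case, and
are universal in the second.

\emph{Reduction to small learning rates.} It suffices to find constants
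$\alpha_0,C_1,R$ such that TD explodes, for some two features with
$|\phi|\leq R$, at every learning rate $\alpha_1\in(0,\alpha_0]$ with
$\alpha_1\geq C_1A$. Indeed, let $\alpha>CA$ with $C\geq R^2C_1$. If
$C_1A\leq\alpha_0$, take $\alpha_1=\min(\alpha/R^2,\alpha_0)$ and multiply
the features by $\sqrt{\alpha_1/\alpha}$. Otherwise $1-\gamma$ is bounded
below by a constant, so $\alpha(1-\gamma)>2$ if $C$ is large. The single
feature $\phi=1$ then gives $M=1-\alpha(1-\gamma)<-1$ on any chain. From
now on we write $\alpha$ for $\alpha_1$.

\emph{A non-reversible chain.} Choose states $i,j$ with
$J=\mu(i)P(i,j)-\mu(j)P(j,i)\neq0$. Consider the two linear forms
\[
f\mapsto\E[x\Delta f],\qquad f\mapsto\E[xx'\Delta f].
\]
When $x$ is the indicator function of $\{i,j\}$, the second one is
$J\,(f(j)-f(i))$. By irreducibility, the first one has a positive
coefficient on some third state. So the forms are linearly independent for
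this $x$. Their minors are polynomials in $x$, so they are independent for
all $x$ in a dense open set.

Choose such an $x$ that is injective, with values in $(2,3)$. Then choose
$f$ with $\E[x\Delta f]=0$ and $\E[xx'\Delta f]=-1$.
Proposition~\ref{prop:growth} applies, with $K$ and $\tau$ depending only
on $P$. For $\eps=\kappa\alpha$ with $\kappa\leq1$, the bound \eqref{eq:g1}
reads
\[
\lambda\geq\kappa\alpha^3\bigl(1-O(\kappa+\sqrt\alpha)\bigr).
\]
Fix $\kappa$ small. Then TD explodes whenever $\alpha$ is small and
$1-\gamma\leq\kappa^2\alpha^2$.

\emph{A reversible chain.} Take an injective function $x_0\geq2$. There are
at least three states, so $1$, $x_0$ and $x_0^2$ are linearly independent.
Let $f$ be $x_0^2$ minus its projection onto $x_0$ for the Dirichlet norm.
Then
\[
\E[\Delta x_0\,\Delta f]=0,\qquad\E[\Delta(x_0^2)\,\Delta f]>0 .
\]
Let $x=x_0+b$ with $b\geq1$. By \eqref{eq:ibp}, $\E[x\Delta f]=0$. By
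\eqref{eq:shift},
\begin{align*}
\E[xh'\Delta f]
&=b^3\,\E[x_0'\Delta f]
+b^2\,\E\bigl[(x_0'^2+x_0x_0')\Delta f\bigr]+O(b)\\
&=\tfrac12b^2\,\E[\Delta(x_0^2)\,\Delta f]+O(b),
\end{align*}
where we used \eqref{eq:ibp} and the antisymmetry of $x_0x_0'\Delta f$. Fix
$b$ so large that this is positive. For $\eps=\kappa\alpha^2$, the bound
\eqref{eq:g2} reads
\[
\lambda\geq\kappa\alpha^5\bigl(\E[xh'\Delta f]-O(\kappa+\sqrt\alpha)\bigr).
\]
Fix $\kappa$ small. Then TD explodes whenever $\alpha$ is small and
$1-\gamma\leq\kappa^2\alpha^4$. This completes the proof of
Theorem~\ref{thm:fixed}.

\emph{A long path.} Consider the simple random walk on $\{-n,\ldots,n\}$.
Its stationary transition is uniform on the $4n$ oriented edges, and its
spectral gap is $1-\cos(\pi/2n)\geq1/n^2$. The expected time to hit $0$
from $s$ is $|s|(2n-|s|)$, so we may take $\tau=n^2$. Let
$x_0(s)\in\{-1,0,1\}$ be congruent to $s$ modulo $3$, and put
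\[
x=x_0+3,\qquad f(s)=-\sgn(s)\,x_0(s).
\]
On every edge, $|\Delta x|\geq1$ and $\Delta f=-\sgn(s+s')\Delta x$. So
\[
\E[x\Delta f]=\tfrac12\E\bigl[\sgn(s+s')(\Delta x)^2\bigr]=0
\]
by the symmetry $s\mapsto-s$. Proposition~\ref{prop:growth} therefore
applies with $K=4$.

Checking the three residues gives
$x_0x_0'\Delta x_0=\frac23(s'-s-\Delta x_0)$. Thus we can take
$h_0=\frac23(s-x_0)$. By \eqref{eq:shift}, $h'=\frac13(s+s')+O(1)$ and
$\norm{h}_\infty=O(n)$. Symmetrizing in $(s,s')$ and using $\E|s+s'|=n$, we
get
\[
\E[xh'\Delta f]
=\tfrac16\E\bigl[|s+s'|(\Delta x)^2\bigr]+O(1)\geq\tfrac n6-O(1).
\]
Let $\kappa\leq1$ be small, assume $\alpha n^2\leq\kappa^2$, and take
$\eps=\kappa\alpha^2n$. If $1-\gamma\leq\eps^2$, the bound \eqref{eq:g2}
gives
\begin{equation}\label{eq:path}
\lambda\geq\kappa\alpha^5n^2\bigl(\tfrac16-O(\kappa+1/n)\bigr).
\end{equation}
Fix $\kappa$ and an integer $n_0$ such that the last factor is at least
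$1/12$ for $n\geq n_0$. For $\alpha,\beta\leq\kappa^2/n_0^2$, choose
\[
n=\Bigl\lfloor\kappa\big/\sqrt{\max(\alpha,\beta)}\Bigr\rfloor .
\]
Then $n\geq n_0$, $\alpha n^2\leq\kappa^2$, and the spectral gap is at
least $\beta$. Moreover
$\eps^2\geq\kappa^4\alpha^4/(4\max(\alpha,\beta))$. This is at least
$1-\gamma$ as soon as $\alpha\geq C_1A(\gamma,\beta)$, with
$C_1^3=4/\kappa^4$. This proves Theorem~\ref{thm:uniform}.
\end{proof}

\section{Discussion and Conclusion}

\paragraph{The case $\gamma=1$.}
The Dirichlet norm ignores constants, so one could suspect that only a
harmless constant is exploding. This is not the case. Suppose that
$q(1+\eps f)+yx$ is constant in one of the two-feature constructions above.
Then $q\eps\Delta f+y\Delta x=0$. Multiplying by $x$ and averaging gives
$y=0$, and then $q=0$ since $f$ is not constant. So $\dir{V_\theta}$ is a
norm in $\theta$. In the reversible examples, the expected update is a
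gradient step on a strictly convex quadratic function, and this very
function tends to infinity almost surely.

This does not conflict with the theorems of \cite{Oll18}, which concern the
expected update, or with convergence under decreasing learning rates
\cite{TVR97}. Our features depend on $\alpha$. The explosion is also slow:
by Theorem~\ref{thm:stable} and \eqref{eq:path}, the worst exponential rate
over reversible chains has order $\alpha^4$ for small $\alpha$.

\paragraph{Where the exponents come from.}
Informally, the weight of the nearly constant feature grows at rate
$\alpha(\eta\eps-\eps^2-(1-\gamma))$, where $\eta$ measures the effect of
the ordering of the updates. The worst $\eps$ causes an explosion when
$1-\gamma\ll\eta^2$. On the path, each net step travelled adds about
$\alpha^2$ to $\eta$, and TD remembers the last $1/\alpha$ transitions. In
that time a reversible walk diffuses over $\alpha^{-1/2}$ steps, and a walk
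confined to a fixed path covers $O(1)$ steps. A non-reversible chain can
make $1/\alpha$ net steps by turning around a cycle. This gives
$\eta=\alpha^{3/2}$, $\alpha^2$ and $\alpha$, hence the exponents $1/3$,
$1/4$ and $1/2$.

\paragraph{Scope of the results.}
The thresholds hold up to constants, which we have not optimized, and for
worst-case features. We do not bound the size of the stationary error
caused by rewards. The explosions rule out any better guarantee for the
general smooth families of \cite{Oll18}, since these include linear ones.
Stability, on the other hand, is proved here only for linear families,
without eligibility traces.

\paragraph{Conclusion.}
Along an actual trajectory, reversibility does not make linear TD safe at
$\gamma=1$. It does raise the critical learning rate, from order
$(1-\gamma)^{1/2}$ to order $(1-\gamma)^{1/4}$ on each chain, and to order
$(1-\gamma)^{1/3}$ with no knowledge of the chain. In a navigation problem,
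where reversibility can be enforced but the mixing time is unknown, a
stable learning rate of this last order can therefore be chosen from
$\gamma$ alone.

\end{document}
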